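# Optimal Constellations for Least Square Error Precoding: A Closed-Form Distortion Bound and Its Tightness in Two Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sedaghat, Bereyhi and Müller asked which transmit constellation of a given size $M$ is best for Least Square Error (LSE) precoding. We answer this question in two asymptotic regimes, for the large-system limit of an iid Rayleigh channel with $\alpha$ antennas per user and unit-variance Gaussian data. We first show that no constellation, and no channel-independent codebook of the same rate, has distortion below the root $d_M$ of $d\,\mathrm e^{1-d}\,(1-\frac{1-d}{\alpha})^\alpha=M^{-\alpha}$. For fixed $\alpha>1$ and $M\to\infty$ this bound is tight, and the least distortion is asymptotic to $\mathrm e^{-1}(\frac{\alpha}{(\alpha-1)M})^\alpha$. We also find the exact constant under any power budget above the zero-forcing power. For fixed $M\ge3$, free transmit power and $\alpha\to\infty$, the best constellations converge to equal-weight Gaussian designs of the largest possible strength $t_M=\Theta(\log M)$. Their relative excess over $d_M$ is asymptotic to an explicit multiple of $\alpha^{-t_M}$. In this regime, $M$-PSK has the optimal leading excess if and only if $M\le5$. For $M\ge4$, however, no codebook of the same rate improves on it by more than a factor $1+O(\alpha^{-3})$. The proofs use no replica assumption.

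## I. Introduction

Low-resolution converters and load modulators restrict each antenna of a massive MIMO base station to a finite set $\mathbb X$ of signal points. Multiuser interference can then no longer be cancelled exactly. The LSE precoder of Sedaghat, Bereyhi and Müller [1] searches $\mathbb X^N$ for the vector that leaves the least interference, so its distortion is a benchmark for every precoder on the same hardware.

In [1], this distortion is predicted by the replica method. For Phase Shift Keying (PSK), the replica symmetric and the one-step symmetry breaking predictions both fail at large antenna-to-user ratios $\alpha$. They fall below a rigorous union bound, also derived there, which behaves as $(2/\mathrm e)M^{-\alpha}$ at unit power. The paper closes by asking for the best set $\mathbb X$ with a fixed number of points. The replica analysis was extended in [2]. Rigorous analyses exist for particular low-complexity schemes, such as quantized linear precoding [3] and quantized convex relaxations [4], [5]. To our knowledge, the optimal constellation and its distortion have not been determined.

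Several results outside precoding are close to ours. Shannon's rate-distortion bound gives the lower bound $M^{-\alpha}$, even for codebooks that adapt to the channel. Harbuzova, Ordentlich and Polyanskiy [6] study quantization of a white source under a quadratic metric unknown to the decoder; see also [7]. They show that unstructured Gaussian codebooks achieve a tradeoff with the same log-determinant rate that appears below. In our problem the target is white at the channel output, the log-determinant enters a converse, and the codebook that meets it must be a product set. Wu and Verdú [8] connected constellations of limited size to Gauss quadrature in the study of scalar channel capacity. Second moment calculations for balancing Gaussian vectors with signs, where the target is zero, appear in [9], [10].

### Contributions and Organization

Section II states the model. Section III derives a lower bound for all channel-independent codebooks (Proposition 1). It then shows that constellations meet this bound as $M\to\infty$ for every $\alpha>1$ (Proposition 2), and finds their exact leading excess as $\alpha\to\infty$ for every $M\ge3$ (Proposition 3). Section IV treats PSK and other special constellations, and Section V concludes.

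The achievability proofs rest on a rounding lemma that holds simultaneously for all product laws in a class, so the law may be chosen after seeing the channel. It borrows two ideas. Centering a second moment at a channel-dependent mean comes from work on the Ising perceptron [11]. Strengthening concentration by averaging over nearly orthogonal samples is due to Subag [12]; see also [13].

### Notation

Logarithms are natural. We write $Z\sim\mathcal{CN}(0,1)$, and $\varphi_v$ is the density of $\mathcal{CN}(0,v)$. For nonzero vectors, $\sin^2(\mathbf a,\mathbf b)=1-|\mathbf a^\dagger\mathbf b|^2/(\|\mathbf a\|^2\|\mathbf b\|^2)$. The large-system limit $K\to\infty$ is always taken first. The terms $o_K(1)$ and $o(K)$, and the phrase "with high probability" (whp), refer to it. Other asymptotic symbols refer to the subsequent limit in $M$ or $\alpha$. Constants $C$ may change between lines.

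## II. System Model and Problem Formulation

A base station with $N$ antennas serves $K$ users, and $N/K\to\alpha$. Unless stated otherwise, $\mathbf H\in\mathbb C^{K\times N}$ has iid $\mathcal{CN}(0,1/N)$ entries. The data vector $\mathbf u\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ is independent of $\mathbf H$. In the notation of [1] we take $\gamma\sigma_u^2=1$; other values rescale all powers and distortions.

For a power budget $p\in(0,\infty]$, let

$$D_K(\mathbb X,p)=\frac1K\,\mathbb E\min\left\{\|\mathbf{Hx}-\mathbf u\|^2:\ \mathbf x\in\mathbb X^N,\ \|\mathbf x\|^2\le Np\right\}.$$

We omit $p$ when $p=\infty$. This case is the LSE precoder without a power penalty, and a penalty can only increase its distortion.

The asymptotic distortion $D(\mathbb X,p)$ may be read as either the lower or the upper limit of $D_K(\mathbb X,p)$. We prove lower bounds for the former and upper bounds for the latter. The quantity of interest is

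$$D_M^\star(\alpha,p)=\inf_{|\mathbb X|=M}D(\mathbb X,p).$$

For $\max\{0,1-\alpha\}<d\le1$, define

$$J(d)=-\log d-(1-d)-\alpha\log\Big(1-\frac{1-d}{\alpha}\Big).\tag{1}$$

This function decreases from $\infty$ to $0$. Let $d_M=d_M(\alpha)$ be the root of $J(d)=\alpha\log M$. Since $J(d)>-\log d$ for $d<1$, we have $d_M>M^{-\alpha}$ for $M\ge2$. For $\alpha>1$, the derivative of $J(d)+\log d$ lies in $[-1/(\alpha-1),0]$. Hence

$$0\le-\log d-1+\alpha\log\frac{\alpha}{\alpha-1}-J(d)\le\frac{d}{\alpha-1}.\tag{2}$$

We use the following standard facts [14]. The extreme nonzero singular values of $\mathbf H$ converge to $|1\pm\alpha^{-1/2}|$. Put $\mathbf W=\mathbf{HH}^\dagger$ and $\tau(d)=\frac{\alpha(1-d)}{d(\alpha-1+d)}$. By the Marchenko–Pastur law, for $\tau=\tau(d)$ we have, in probability,

$$\frac1K\mathbf u^\dagger(\mathbf I+\tau\mathbf W)^{-1}\mathbf u\to d,\qquad\frac1K\log\det(\mathbf I+\tau\mathbf W)\to J(d).\tag{3}$$

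For $\alpha>1$, the zero-forcing vector $\mathbf x_0=\mathbf H^\dagger\mathbf W^{-1}\mathbf u$ has a uniformly distributed direction, and

$$\frac{\|\mathbf x_0\|^2}{N}\to\sigma^2:=\frac1{\alpha-1}.$$

Thus $\mathbf x_0$ is $\sigma+o_K(1)$ times a standard complex Gaussian vector.

## III. Large-System Limits of Finite Constellations

### A. A Lower Bound for All Codebooks

Fix $\tau>0$. Let $\mathbf B=(\mathbf I+\tau\mathbf H^\dagger\mathbf H)^{1/2}$, and let $\mathbf x_\tau=\tau\mathbf H^\dagger(\mathbf I+\tau\mathbf W)^{-1}\mathbf u$ be the regularized zero-forcing vector. Completing the square gives

$$\|\mathbf B(\mathbf x-\mathbf x_\tau)\|^2=\|\mathbf x\|^2+\tau\|\mathbf{Hx}-\mathbf u\|^2-\tau\,\mathbf u^\dagger(\mathbf I+\tau\mathbf W)^{-1}\mathbf u.\tag{4}$$

Vectors of a given norm and small distortion therefore lie in an ellipsoid. Such an ellipsoid covers little of any sphere.

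**Lemma 1.** *Consider a sphere of radius $\varrho_0$ in a complex affine subspace of dimension $n\in\{N-1,N\}$. The fraction of its surface that lies in $\{\mathbf x:\|\mathbf B(\mathbf x-\mathbf x_\tau)\|\le\varrho\}$ is at most*

$$\frac{\|\mathbf B\|^{1+2(N-n)}}{\det(\mathbf I+\tau\mathbf W)}\Big(\frac{\varrho}{\varrho_0}\Big)^{2n-1}.$$

**Proof.** Let $\tilde{\mathbf B}^2$ be the compression of $\mathbf B^2$ to the direction space of the subspace. The section of the ellipsoid lies in a translate of $E=\{\|\tilde{\mathbf B}\mathbf x\|\le\varrho\}$.

The part of the sphere in question belongs to the boundary of the intersection of its ball with this translate. Surface area is monotone under inclusion of convex bodies, so this part has area at most that of $\partial E$. The map $\tilde{\mathbf B}^{-1}$ multiplies $(2n-1)$-dimensional areas by at most $\|\tilde{\mathbf B}\|/\det\tilde{\mathbf B}^2$.

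Finally, interlacing gives $\|\tilde{\mathbf B}\|\le\|\mathbf B\|$ and $\det\tilde{\mathbf B}^2\ge\|\mathbf B\|^{-2(N-n)}\det\mathbf B^2$, and $\det\mathbf B^2=\det(\mathbf I+\tau\mathbf W)$. ∎

**Proposition 1.** *Let $\mathcal C\subset\mathbb C^N$ be a deterministic finite set.*

*(a) Let $\mathbf H$ have any law that is invariant under right multiplication by unitary matrices, and let $\mathbf u$ be independent of $\mathbf H$. For all $K$, $N$ and $\tau>0$,*

$$\Pr\Big\{\min_{\mathbf x\in\mathcal C}\|\mathbf{Hx}-\mathbf u\|^2<\mathbf u^\dagger(\mathbf I+\tau\mathbf W)^{-1}\mathbf u\Big\}\le\mathbb E\min\Big\{1,\frac{|\mathcal C|\sqrt{1+\tau\|\mathbf W\|}}{\det(\mathbf I+\tau\mathbf W)}\Big\}.$$

*(b) In the model of Section II, for any $\alpha>0$ and $M\ge2$, every sequence of codebooks with $|\mathcal C|\le M^N$ has asymptotic distortion at least $d_M$. In particular, $D_M^\star(\alpha)\ge d_M$.*

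**Proof.** Replace $\mathbf H$ by $\mathbf{HU}$ with an independent Haar unitary $\mathbf U$, and condition on $(\mathbf H,\mathbf u)$. By (4), the event in (a) requires $\|\mathbf B(\mathbf{Ux}-\mathbf x_\tau)\|<\|\mathbf x\|$ for some $\mathbf x\in\mathcal C$. Lemma 1 with $n=N$ and $\varrho=\varrho_0=\|\mathbf x\|$, followed by a union bound, proves (a).

For (b), take $\tau=\tau(d)$ with $d<d_M$. Then $J(d)>\alpha\log M$, so by (3) the bound in (a) tends to zero. ∎

Part (a) covers, for example, Rayleigh fading with unequal path losses.

### B. Many Signal Points

A constellation generates only the product codebook $\mathbb X^N$. At high resolution this restriction costs nothing.

**Proposition 2.** *Fix $\alpha>1$ and $p\in(\sigma^2,\infty]$, and put $v=\min\{1,p-\sigma^2\}$. Then*

$$\lim_{M\to\infty}M^\alpha D_M^\star(\alpha,p)=\frac v{\mathrm e}\Big(1+\frac{1}{(\alpha-1)v}\Big)^\alpha.\tag{5}$$

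*In particular, $M^\alpha D_M^\star(\alpha)\to\mathrm e^{-1}\big(\frac{\alpha}{\alpha-1}\big)^\alpha$ and $D_M^\star(\alpha)/d_M\to1$.*

**Proof.** See Appendix B.

Formula (5) is a precoding counterpart of Zador's constant in quantization. With free power, the loss relative to Shannon's bound is $4/\mathrm e$ at $\alpha=2$, and it diverges as $\alpha\downarrow1$. The constant decreases in $p$ up to $p=\alpha/(\alpha-1)$, which is $\alpha$ times the zero-forcing power.

### C. Many Antennas per User

A *configuration* $\mathbb A$ is a list of $M$ complex numbers, with repetitions allowed. Let $A$ be a uniformly chosen entry. Let $\phi_{k,0},\dots,\phi_{k,k}$ be the real orthonormal Hermite polynomials of total degree $k$ for $\mathcal{CN}(0,1)$, and define

$$\mathcal E_k(\mathbb A)=\sum_{j=0}^k\big(\mathbb E\,\phi_{k,j}(A)\big)^2.$$

The configuration is an equal-weight *Gaussian $t$-design* [15] if $\mathcal E_1=\dots=\mathcal E_t=0$. Equivalently, $A$ and $Z$ have the same moments up to degree $t$. The largest such $t$ is the *strength* of $\mathbb A$.

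Let $t_M$ be the largest strength among configurations of $M$ points. It is finite by Proposition 4, and PSK shows that $t_M\ge2$ for $M\ge3$. The $t_M$-designs then form a compact set, so

$$\mathcal E_M^\star=\min\{\mathcal E_{t_M+1}(\mathbb A):\ \mathbb A\text{ is a }t_M\text{-design of }M\text{ points}\}$$

exists and is positive.

**Proposition 3.** *Fix $M\ge3$, impose no power budget, and let $\alpha\to\infty$.*

*(a) If $\mathbb A$ has $M$ distinct points and strength $t\ge2$, then*

$$\inf_{a>0}D(a\mathbb A)=d_M\Big(1+\frac{\mathcal E_{t+1}(\mathbb A)+o(1)}{2\alpha^t}\Big).$$

*The scale $a=\sqrt{\alpha/(\alpha-1)}$ attains this expansion.*

*(b) The optimum over all constellations satisfies*

$$D_M^\star(\alpha)=d_M\Big(1+\frac{\mathcal E_M^\star+o(1)}{2\alpha^{t_M}}\Big).\tag{6}$$

*Any family of $M$-point constellations that attains (6) stays bounded as $\alpha\to\infty$. All its limit points are $t_M$-designs with $\mathcal E_{t_M+1}=\mathcal E_M^\star$.*

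**Proof.** Appendix C proves the upper bounds, and Appendix D proves the rest.

## IV. Special Constellations

Proposition 3 reduces the choice of constellation to a moment problem for $M$ points in the plane. Using complex Hermite polynomials, a 2-design has

$$\mathcal E_3=\tfrac13|\mathbb EA^3|^2+\big|\mathbb EA|A|^2\big|^2,\qquad\mathcal E_4=\tfrac14(\mathbb E|A|^4-2)^2+\tfrac13\big|\mathbb EA^2|A|^2\big|^2+\tfrac1{12}|\mathbb EA^4|^2.\tag{7}$$

This gives the following values at the best scale.

| Constellation | Strength | Leading term of $D/d_M-1$ |
|---|---|---|
| 3-PSK | 2 | $1/(6\alpha^2)$ |
| QPSK | 3 | $1/(6\alpha^3)$ |
| $M$-PSK, $M\ge5$ | 3 | $1/(8\alpha^3)$ |
| QPSK and the origin | 3 | $13/(96\alpha^3)$ |
| $(M-1)$-PSK and the origin, $M\ge6$ | 3 | $\big(\frac{M-2}{M-1}\big)^2/(8\alpha^3)$ |
| Two rings, $M=16$ | 5 | $\Theta(\alpha^{-5})$ |

The last constellation consists of a regular hexagon of squared radius $1+\sqrt{5/3}$ and a regular decagon of squared radius $1-\sqrt{3/5}$. These radii give $\mathbb E|A|^2=1$ and $\mathbb E|A|^4=2$.

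Together with Proposition 1, the table limits what any redesign can gain. For instance, no channel-independent codebook of $4^N$ vectors improves on optimally scaled QPSK by more than a factor $1+(\frac16+o(1))\alpha^{-3}$.

**Proposition 4.** *(a) For $M\ge3$, suitably scaled $M$-PSK attains (6) if and only if $M\le5$. (b) Each $t_M$ is finite, and $t_M=\Theta(\log M)$ as $M\to\infty$.*

**Proof.** See Appendix E.

Part (b) belongs to the theory of equal-weight quadrature [16]. We include a short proof for completeness and claim no novelty for it.

## V. Conclusions

The root $d_M$ bounds the distortion of every channel-independent codebook of $M^N$ vectors over the iid Rayleigh channel. Constellations meet this bound as $M\to\infty$ with $\alpha>1$ fixed, and as $\alpha\to\infty$ with $M\ge3$ fixed. In the second limit, Gaussian designs are the optimal shapes.

We have not determined $D_M^\star(\alpha)$ when both parameters are fixed, and for $M=2$ we prove only the lower bound. All results concern the exact minimizer. They do not provide an efficient algorithm for finding it.

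## Appendix A: Rounding a Product Law

In this appendix $\alpha$ and $\mathbb X$ are fixed, and $\Delta$ is the minimum distance of $\mathbb X$. For a product law $\nu$ on $\mathbb X^N$, let $\mathbf m=\mathbf m(\nu)$ be its mean. Let $v=v(\nu)$ and $h=h(\nu)$ be the average variance and the average entropy of its factors.

Call $\mathbf x$ *typical* if $\|\mathbf x-\mathbf m\|^2$, $\|\mathbf x\|^2$ and $-\log\nu(\mathbf x)$ are all within $N^{2/3}$ of their means. By Chebyshev's inequality, typical vectors have mass $1-o_K(1)$, uniformly in $\nu$. Define

$$\Pi_\nu(\zeta)=\sup_{\mathbf w\ne\mathbf 0}\nu\{\mathbf x\text{ typical}:\sin^2(\mathbf x-\mathbf m,\mathbf w)\le\zeta\},\qquad\Psi(a)=\min\{20a^{1/3},\,19+\log(1+a)\}.$$

**Lemma 2.** *Fix $\zeta\in(0,1)$. Uniformly over product laws with $v$ bounded away from zero,*

$$\tfrac1N\log\Pi_\nu(\zeta)\le-h+\Psi(2v\zeta/\Delta^2)+o_K(1).\tag{8}$$

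*If, for some constant $b$, every factor satisfies $\mathbb E\exp(2\Re\{a^*(x_i-m_i)\})\le\exp(b|a|^2)$ for all $a\in\mathbb C$, then also*

$$\tfrac1N\log\Pi_\nu(\zeta)\le-(1-\zeta)v/b+o_K(1).\tag{9}$$

**Proof.** We first count the points of $\mathbb X^N$ in a ball with center $\mathbf z$ and squared radius $Na\Delta^2$. Round the real coordinates of $2(\mathbf x-\mathbf z)/\Delta$ to the nearest integers. This map is injective on $\mathbb X^N$. Rounding at most doubles an absolute value, so the image has squared norm at most $16Na$. For any $\lambda>0$, the number of such integer vectors is at most

$$\mathrm e^{16\lambda Na}\Big(\sum_{k\in\mathbb Z}\mathrm e^{-\lambda k^2}\Big)^{2N}\le\mathrm e^{16\lambda Na}\big(1+\sqrt{\pi/\lambda}\big)^{2N}.$$

The choices $\lambda=a^{-2/3}$ and $\lambda=1/(1+a)$ bound this by $\mathrm e^{N\Psi(a)}$.

The vectors counted by $\Pi_\nu(\zeta)$ lie within squared distance $N\zeta(v+o_K(1))$ of a complex disc of radius $O(\sqrt N)$. They are therefore covered by $O(N)$ balls of squared radius $2Nv\zeta$. Each vector has mass at most $\mathrm e^{-Nh+N^{2/3}}$, which proves (8).

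For a unit vector $\mathbf w$, Chernoff's bound gives $\nu\{\Re\,\mathbf w^\dagger(\mathbf x-\mathbf m)\ge y\}\le\mathrm e^{-y^2/b}$. A union bound over $N$ equally spaced phases of $\mathbf w$, with $y^2=N(1-\zeta)(v-o_K(1))$, proves (9). ∎

**Lemma 3.** *Fix $\beta>1$ and $\zeta_0\in(0,1)$, and put $R(\nu)=\alpha[h-\Psi(2v\zeta_0/\Delta^2)]$. Let $\mathcal P_N$ be deterministic classes of product laws on which $v$ is bounded away from zero and $R(\nu)\ge1$. Assume that for each $\zeta\in[\zeta_0,1)$,*

$$\sup_{\nu\in\mathcal P_N}\Pi_\nu(\zeta)\le\zeta^{\beta K}\mathrm e^{o(K)}.\tag{10}$$

*Let $\epsilon>0$. Then whp, for every $\nu\in\mathcal P_N$ simultaneously, there is $\mathbf x\in\mathbb X^N$ with $\|\mathbf x\|^2\le\|\mathbf m\|^2+N(v+\epsilon)$ and*

$$\tfrac1K\|\mathbf H(\mathbf x-\mathbf m)\|^2\le v\exp\big(-1-R(\nu)+\mathrm e^{-R(\nu)}\big)+\epsilon.\tag{11}$$

**Proof.** We first treat a deterministic sequence $\nu\in\mathcal P_N$, and show that its failure probability is eventually below $\mathrm e^{-CK}$ for every $C$. Passing to a subsequence, we may assume that $v$ and $h$ converge.

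Fix $0<R<\lim R(\nu)$, and decrease $\beta>1$ so that $\beta R<\lim R(\nu)$. For $\mathrm e^{-R}\le\zeta\le\zeta_0$, inequality (8) gives $\Pi_\nu(\zeta)\le\Pi_\nu(\zeta_0)\le\mathrm e^{-\beta RK}\le\zeta^{\beta K}$ for large $K$. So the bound in (10) holds on all of $[\mathrm e^{-R},1]$.

*Step 1: second moment.* Let $\omega\in(0,1)$ solve $\omega-1-\log\omega=R$. Then $\omega\le\mathrm e^{-R}$, and hence $\omega\le\exp(-1-R+\mathrm e^{-R})$.

Let $\mu$ be the law of $\boldsymbol\xi=\sqrt N(\mathbf x-\mathbf m)/\|\mathbf x-\mathbf m\|$ given that $\mathbf x$ is typical. Call $\boldsymbol\xi$ *good* if $\|\mathbf H\boldsymbol\xi\|^2\le K\omega$. Since $\mathbf H\boldsymbol\xi$ is standard Gaussian, each $\boldsymbol\xi$ is good with the same probability $\mathrm e^{-KR+o(K)}$, and this probability is at most $\mathrm e^{-KR}$.

If $\sin^2(\boldsymbol\xi,\boldsymbol\xi')=\zeta$, Chernoff's bound with $\lambda=1/\omega-1$ shows that both vectors are good with probability at most

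$$\mathrm e^{2\lambda K\omega}\big[(1+\lambda)^2-\lambda^2(1-\zeta)\big]^{-K}\le\mathrm e^{-2KR}\zeta^{-K}.$$

Combined with the bound for one vector, this probability is at most $\mathrm e^{-2KR}\max\{\zeta,\mathrm e^{-R}\}^{-K}$.

Fix an integer $n$ with $1-n^{-2}>\mathrm e^{-R}$. Let $S$ be the $\mu$-mass of the good vectors. Let $S'$ be the $\mu\otimes\mu$-mass of good pairs with $\sin^2\le1-n^{-2}$. Split $[\mathrm e^{-R},1]$ into finitely many intervals, apply (10) at their endpoints, and let the mesh tend to zero. This gives

$$\mathbb ES^2\le\mathrm e^{-2KR+o(K)},\qquad\mathbb ES'\le(1-n^{-2})^{(\beta-1)K}\,\mathrm e^{-2KR+o(K)}.$$

By the Paley–Zygmund inequality, $S\ge\mathbb ES/2$ with probability $\mathrm e^{-o(K)}$. By Markov's inequality, $S'>(\mathbb ES)^2/(4n^2)$ has exponentially small probability. So with probability $\mathrm e^{-o(K)}$ we have $S>0$ and $S'\le S^2/n^2$.

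On that event, draw $n$ good vectors independently from $\mu$. A union bound over pairs shows that, with positive probability, all pairs have $\sin^2>1-n^{-2}$.

*Step 2: concentration.* Let $\mathcal T$ be the deterministic set of $N\times n$ matrices whose columns lie in the support of $\mu$ and have pairwise $\sin^2>1-n^{-2}$. Define

$$F=\min_{\boldsymbol\Xi\in\mathcal T}\frac{\|\mathbf H\boldsymbol\Xi\|_{\rm F}}{\sqrt{nK}}.$$

Gershgorin's theorem gives $\|\boldsymbol\Xi\|^2\le2N$, so $F$ is $\sqrt{2/(nK)}$-Lipschitz in $\sqrt N\mathbf H$. By Gaussian concentration, each tail of $F-\mathbb EF$ at distance $\delta$ has probability at most $\mathrm e^{-nK\delta^2/2}$.

Step 1 shows that $\Pr\{F\le\sqrt\omega\}\ge\mathrm e^{-o(K)}$. Thus $\mathbb EF\le\sqrt\omega+o_K(1)$, and for large $K$,

$$\Pr\{F>\sqrt\omega+2\delta\}\le\mathrm e^{-nK\delta^2/2}.$$

Some column of the minimizer has $\|\mathbf H\boldsymbol\xi\|^2\le KF^2$. The corresponding $\mathbf x$ is typical, so it also obeys the power bound. Take $R$ close to $\lim R(\nu)$ and $\delta$ small. Since $n$ is arbitrary, the claim for deterministic sequences follows.

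*Step 3: uniformity.* Partition the simplex of laws on $\mathbb X$ into finitely many small cells. Choose one member of $\mathcal P_N$ from each product of cells that meets $\mathcal P_N$. There are $\mathrm e^{O(N)}$ representatives. Applying the claim to the worst representative for each $N$, with $\epsilon/2$ in place of $\epsilon$, shows that whp all of them succeed.

Mean, variance and entropy are uniformly continuous on the simplex, and $\|\mathbf H\|$ is bounded whp. For small enough cells, the conclusion therefore extends to all of $\mathcal P_N$. ∎

The minimum distortion is dominated by that of any fixed feasible vector, so it is uniformly integrable. Upper bounds that hold whp therefore also bound $D$.

## Appendix B: Proof of Proposition 2

**Lower bound.** For $v=1$, use Proposition 1 and (2). Suppose that $v<1$, so that $p=v+\sigma^2$. Let $c^\star$ be the right side of (5), and fix $0<c<c^\star$. Put $d=cM^{-\alpha}/v$ and $\tau=\tau(d)$. Then $\tau d\to\alpha\sigma^2$ as $M\to\infty$.

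By (3) and (4), whp every $\mathbf x$ with $\|\mathbf x\|^2\le Np$ and $\|\mathbf{Hx}-\mathbf u\|^2\le Kvd$ satisfies

$$\|\mathbf B(\mathbf x-\mathbf x_\tau)\|^2\le\|\mathbf x\|^2-N\big[\sigma^2(1-v)+o(1)\big]\le\|\mathbf x\|^2\Big[\frac{\alpha\sigma^2v}{p}+o(1)\Big].$$

Apply Lemma 1 as in the proof of Proposition 1. By (2), the exponent of the union bound, divided by $K$, is

$$\alpha\log M-J(d)+\alpha\log\frac{\alpha\sigma^2v}{p}+o(1)=\log\frac c{c^\star}+o(1).$$

This is negative for large $M$, whatever the constellation. Hence $D_M^\star(\alpha,p)\ge vd=cM^{-\alpha}$.

**The constellation.** By continuity, it suffices to attain the right side of (5) for an arbitrary $v>0$ with $q:=v+\sigma^2<p$.

Let $T=\log M$. Take the squares of side $1/T$ centered at the points $c\in T^{-1}\mathbb Z^2\subset\mathbb C$ with $|c|\le2T+2$. Divide the square at $c$ into $n_c^2$ equal subsquares, where

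$$n_c=\big\lceil T^{-1}\sqrt{M'\varphi_q(c)}\,\big\rceil.$$

Let $\mathbb X$ consist of the centers of all subsquares. Minkowski's inequality and a Riemann sum give $\sqrt{|\mathbb X|}\le(1+o(1))\sqrt{M'}+O(T^2)$. So we can choose $M'=(1-o(1))M$ with $|\mathbb X|\le M$. This suffices, because adding points cannot increase the distortion. Also $\Delta^{-2}=O(M)$.

**The product laws.** For $|m|\le T$, define a law on $\mathbb X$ in three steps.

1. Draw $g\sim\mathcal{CN}(0,v)$ conditioned on $|g|\le T$.
2. Round the two real coordinates of $m+g$ to adjacent multiples of $1/T$, independently and without bias. Call the result $c$.
3. Choose $x$ uniformly among the $n_c^2$ points in the square at $c$.

The error $x-m-g$ has conditional mean zero given $g$, and modulus at most $3/T$. So $x$ has mean $m$ and variance $v+o(1)$.

By rotation invariance, $\mathbb E\exp(2\Re\{a^*g\})$ is the mean of an increasing function of $|g|$, and truncation only lowers it. With Hoeffding's lemma for the error, (9) therefore applies with $b=v+o(1)$.

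The center $c$ is chosen with probability at most $(1+o(1))T^{-2}\sup_{|w|\le2/T}\varphi_v(c-m+w)$. Uniformly in $m$, the entropy of $x$ is thus at least

$$\log M'+\mathbb E\log\frac{\varphi_q(c)}{\varphi_v(c-m)}-o(1)=\log\frac{Mv}{q}+1-\frac{v+|m|^2}{q}-o(1).$$

Let $\mathcal P_N$ consist of the products of these laws with $\|\mathbf m\|^2\le N(\sigma^2+1/T)$. On this class, $h\ge\log(Mv/q)-o(1)$.

**Condition (10).** Fix $1<\beta<\beta'<\alpha$ and put $\zeta_0=1/(M\log M)$. We use three ranges, separated by constants $0<\zeta_1<\zeta_2<1$ that do not depend on $M$. Terms $o_K(1)$ are omitted.

- For $\zeta\in[\zeta_0,\zeta_1]$, inequality (8) gives $\frac1N\log\Pi_\nu\le\log[C(\zeta+1/M)]$. For large $M$ we have $\zeta+1/M\le2\zeta^{\beta'/\alpha}$. This yields (10) if $\zeta_1$ is small enough.
- For $\zeta\in[\zeta_2,1)$, inequality (9) gives $\frac1K\log\Pi_\nu\le-\beta'(1-\zeta)$ for large $M$. This yields (10) if $\zeta_2$ is close enough to $1$.
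- For $\zeta\in[\zeta_1,\zeta_2]$, the event defining $\Pi_\nu$ implies $\sin^2(\mathbf g,\mathbf w)\le\zeta+O(1/T)$. The density of $\mathbf g$ is at most $(1+o(1))^N$ times an isotropic Gaussian density. Under the latter, $\Pr\{\sin^2\le\zeta\}=\zeta^{N-1}$. Hence $\frac1K\log\Pi_\nu\le\alpha\log\zeta+o(1)$ uniformly on this range, which yields (10).

**Conclusion.** We have $\Psi(2v(\nu)\zeta_0/\Delta^2)=o(1)$, so $R(\nu)\ge\alpha\log(Mv/q)-o(1)$.

Obtain $\mathbf m$ from $\mathbf x_0$ by setting the entries of modulus above $T$ to zero. Whp the corresponding law belongs to $\mathcal P_N$, and

$$\tfrac1K\|\mathbf{Hm}-\mathbf u\|^2\le C\,\mathbb E\big[|Z|^2\,\mathbf 1\{\sigma|Z|>T/2\}\big]=o(M^{-\alpha}).$$

Lemma 3 with $\epsilon=M^{-2\alpha}$ and the triangle inequality now give a vector of power at most $q+o(1)<p$ and distortion at most $(1+o(1))\,v\,\mathrm e^{-1}(q/(vM))^\alpha$. ∎

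## Appendix C: Upper Bounds in Proposition 3

For a configuration $\mathbb A$ and $\rho\in(0,1)$, the density of $\sqrt\rho A+\sqrt{1-\rho}\,Z$ relative to $\mathcal{CN}(0,1)$ is

$$L(z)=\frac1M\sum_{a\in\mathbb A}\frac1{1-\rho}\exp\Big(|z|^2-\frac{|z-\sqrt\rho\,a|^2}{1-\rho}\Big).\tag{12}$$

By Mehler's formula, its Hermite coefficients are $\rho^{k/2}\,\mathbb E\phi_{k,j}(A)$. Both the upper and the lower bound are governed by the divergence

$$\mathrm{KL}(\mathbb A,\rho)=-\mathbb E\log L(Z)=\mathbb E[L-1-\log L].$$

Let $\mathbb A$ have strength $t\ge2$ and put $s=1/\alpha$, so that $\sigma^2=s/(1-s)$. If the points of $\mathbb A$ are distinct, let $\mathbb A_s=\mathbb A$. Otherwise, form $\mathbb A_s$ by adding $is^{t+1}$ to the $i$th point for $i=1,\dots,M$. Set $\mathbb X=\mathbb A_s/\sqrt{1-s}$. Both upper bounds follow from

$$\log\big(D(\mathbb X)/d_M\big)\le\tfrac12\mathcal E_{t+1}(\mathbb A)s^t+o(s^t).\tag{13}$$

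*Step 1: tilted laws.* Let $L$ be (12) for $(\mathbb A_s,s)$. Put $\ell(y)=\log L(y/\sigma)$ and $r=\partial\ell/\partial y^*$. For $y\in\mathbb C$, define a law on $\mathbb X$ by

$$\nu_y(x)=\tfrac1M\exp\big(2\Re\{y^*x\}-s|x|^2-\Lambda(y)\big).$$

Comparison with (12) shows that the normalizer is $\Lambda(y)=\log(1-s)+|y|^2+\ell(y)$. Hence $\nu_y$ has mean $m=y+r(y)$, and

$$\mathrm{Entropy}(\nu_y)-s\,\mathrm{Var}(\nu_y)=\log[M(1-s)]+\ell(y)+|r(y)|^2-(1-s)|m|^2.\tag{14}$$

Expand (12) in $\sqrt\rho$ by Taylor's theorem, with the points held fixed. This gives

$$L(z)=1+s^{(t+1)/2}f(z)+O\big(s^{(t+2)/2}\mathrm e^{C|z|}\big),$$

where $f$ is a polynomial with $\mathbb Ef(Z)^2=\mathcal E_{t+1}(\mathbb A)$. The same expansion holds after differentiation in $z$. Moreover $1/L\le C\exp(C|z|+2s|z|^2)$, so every fixed moment of $1/L(Z)$ stays bounded. Therefore

$$\mathbb E\,\ell(\sigma Z)=-\tfrac12\mathcal E_{t+1}(\mathbb A)s^{t+1}+o(s^{t+1}),\qquad\mathbb E|r(\sigma Z)|^2=O(s^t).\tag{15}$$

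We also have $\mathbb E[(|Z|^2-1)(L-1)]=s(\mathbb E|A_s|^2-1)=O(s^{t+2})$. Gaussian integration by parts then gives

$$\mathbb E[Z^*r(\sigma Z)]=\sigma^{-1}\mathbb E[(|Z|^2-1)\log L]=O(s^{t+1/2}).\tag{16}$$

The real Hessian of $\Lambda$ is four times the covariance matrix of $\nu_y$. This matrix is bounded, and it equals $\mathbf I/2+O(|y|+s)$ because $t\ge2$. So the real Jacobian of $r$ satisfies

$$\|r'(y)\|\le C\min\{1,|y|+s\}.\tag{17}$$

*Step 2: a law whose mean solves $\mathbf{Hm}=\mathbf u$.* Let $\mathcal V$ be the range of $\mathbf H^\dagger$, and $\mathbf P$ the orthogonal projector onto it. Apply $r$ entrywise and put $\mathbf r_0=r(\mathbf x_0)$.

By unitary invariance, given $\mathbf x_0$, the space $\mathcal V$ is spanned by $\mathbf x_0$ and a uniform $(K-1)$-dimensional subspace of $\mathbf x_0^\perp$. Hence

$$\|\mathbf{Pr}_0\|^2\le|\mathbf x_0^\dagger\mathbf r_0|^2/\|\mathbf x_0\|^2+(s+o_K(1))\|\mathbf r_0\|^2.$$

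By (15), (16) and the law of large numbers, whp

$$\|\mathbf r_0\|^2=O(s^t)N,\qquad\|\mathbf{Pr}_0\|^2\le s\|\mathbf r_0\|^2+o(s^{t+1})N.\tag{18}$$

If $\|\mathbf y\|^2\le4sN$, the set $I=\{i:|y_i|>s^{1/4}\}$ has at most $4\sqrt sN$ elements. For a fixed $I$, the corresponding columns of $\mathbf H$ form a matrix of norm at most $C(\sqrt K+\sqrt{|I|}+\lambda)/\sqrt N$, except with probability $C\mathrm e^{-\lambda^2}$ [17, Theorem 4.4.5]. By a union bound, whp all submatrices with at most $4\sqrt sN$ columns have norm $O(s^{1/4}\sqrt{\log(1/s)})$.

The least singular value of $\mathbf H$ exceeds $1/2$ whp. So the restriction of any $\mathbf b\in\mathcal V$ to any such $I$ has norm $o(1)\|\mathbf b\|$. With (17), we obtain a deterministic $\delta=o(1)$ such that whp

$$\|r'(\mathbf y)\mathbf b\|\le\delta\|\mathbf b\|\qquad\text{for all }\mathbf b\in\mathcal V\text{ and }\|\mathbf y\|^2\le4sN.\tag{19}$$

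By (18) and (19), the map $\mathbf b\mapsto-\mathbf Pr(\mathbf x_0+\mathbf b)$ is a contraction of the ball of radius $\sqrt{sN}/2$ in $\mathcal V$ into itself. Let $\mathbf b$ be its fixed point, and put $\mathbf y=\mathbf x_0+\mathbf b$ and $\mathbf r=r(\mathbf y)$. Then

$$\mathbf b=-\mathbf{Pr},\qquad\|\mathbf b\|\le\frac{\|\mathbf{Pr}_0\|}{1-\delta},\qquad\|\mathbf r\|\ge(1-2\delta)\|\mathbf r_0\|.\tag{20}$$

The law $\nu=\bigotimes_i\nu_{y_i}$ has mean $\mathbf m=\mathbf y+\mathbf r=\mathbf x_0+(\mathbf I-\mathbf P)\mathbf r$. In particular, $\mathbf{Hm}=\mathbf u$.

*Step 3: its entropy.* Integrating along the segment from $\mathbf x_0$ to $\mathbf y$ and using (19),

$$\sum_i\ell(y_i)-\sum_i\ell(x_{0,i})\ge2\Re\{\mathbf r^\dagger\mathbf b\}-\delta\|\mathbf b\|^2=-(2+\delta)\|\mathbf b\|^2.$$

Sum (14) over the coordinates and insert $\|\mathbf m\|^2=\|\mathbf x_0\|^2+\|\mathbf r\|^2-\|\mathbf b\|^2$. The result is

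$$N(h-sv)\ge N\log[M(1-s)]-(1-s)\|\mathbf x_0\|^2+\sum_i\ell(x_{0,i})+s\|\mathbf r\|^2-(1+s+\delta)\|\mathbf b\|^2.$$

By (18) and (20), the last two terms sum to at least $-o(s^{t+1})N$. With (15), whp

$$h-sv\ge\log[M(1-s)]-s-\tfrac12\mathcal E_{t+1}(\mathbb A)s^{t+1}-o(s^{t+1}).\tag{21}$$

*Step 4: rounding.* Let $\mathcal P_N$ consist of all laws $\bigotimes_i\nu_{y_i}$ with $\|\mathbf y\|^2\le4sN$. All but $4\sqrt sN$ of the factors are nearly uniform, so $v=1+o(1)$ and $h=\log M-o(1)$ on this class.

The constellation is bounded, so (9) holds with $b=O(1)$. The function $\log(1/\zeta)/(1-\zeta)$ is decreasing. Thus (10) holds with $\beta=2$ and $\zeta_0=\mathrm e^{-c\alpha}$, for a small constant $c>0$. Since $\Delta\ge s^{t+1}$, the difference $\alpha h-R(\nu)$ is exponentially small in $\alpha$.

Apply Lemma 3 to the law from Step 2. Because $\log v\le v-1$, the logarithm of the main term in (11) is at most $-2-\alpha(h-sv)+o(s^t)$. Letting $\epsilon\to0$ and using (21),

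$$\log D(\mathbb X)\le-1-\alpha\log[M(1-s)]+\tfrac12\mathcal E_{t+1}(\mathbb A)s^t+o(s^t).$$

By (2), this is (13). ∎

## Appendix D: Lower Bounds in Proposition 3

We prove the following claim.

*Let $t\ge2$, and let $\mathbb X_\alpha$ be $M$-point constellations with $D(\mathbb X_\alpha)/d_M=1+O(\alpha^{-t})$ along a sequence $\alpha\to\infty$. Then $\mathbb X_\alpha$ is bounded and every limit point $\mathbb A$ is a $t$-design. Along a subsequence converging to $\mathbb A$,*

$$\liminf\ \alpha^t\log\big(D(\mathbb X_\alpha)/d_M\big)\ge\tfrac12\mathcal E_{t+1}(\mathbb A).\tag{22}$$

With (13), the claim for $t=t_M$ proves part (b). For part (a), apply it to nearly optimal multiples $a_\alpha\mathbb A$. A 2-design has unit power, so $a_\alpha\to1$.

*Step 1: parameters of the optimal vector.* Fix a large $\alpha$ and write $D=D(\mathbb X_\alpha)$. Pass to a subsequence in $K$ along which $D_K\to D$. The quantity $\min_{\mathbf x}\|\mathbf{Hx}-\mathbf u\|/\sqrt K$ is $O(K^{-1/2})$-Lipschitz in $(\sqrt N\mathbf H,\mathbf u)$, so it tends to $\sqrt D$ in probability.

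Let $\mathbf g=\sqrt N\,\mathbf H^\dagger\mathbf u/\|\mathbf u\|$, which is a standard Gaussian vector. For an optimal $\mathbf x$, the pair $(\|\mathbf x\|^2/N,\ \mathbf g^\dagger\mathbf x/N)$ is tight. Pass to a further subsequence, and choose $(q,c)$ in the support of its limit law.

Let $\mathcal C_\epsilon$ be the set of $\mathbf x\in\mathbb X_\alpha^N$ whose pair is within $\epsilon$ of $(q,c)$. This set depends only on $\mathbf g$. For every $\epsilon>0$,

$$\liminf_K\Pr\big\{\exists\,\mathbf x\in\mathcal C_\epsilon:\|\mathbf{Hx}-\mathbf u\|^2\le K(D+\epsilon)\big\}>0.\tag{23}$$

Projecting $\mathbf{Hx}-\mathbf u$ onto $\mathbf u$ gives $|\sqrt\alpha\,c-1|\le\sqrt D$. In particular, $q\ge|c|^2>0$.

Next, a fixed vector of power $q$ has $\mathbf{Hx}\sim\mathcal{CN}(\mathbf 0,q\mathbf I)$. On the ball of radius $\sqrt{KD}$ around $\mathbf u$, this density is at most $(\pi q)^{-K}\exp(-K(1-\sqrt D)^2/q+o(K))$ whp. The ball has volume at most $(\pi\mathrm eD)^K$. A union bound over the vectors of power within $\epsilon$ of $q$, together with (23) and $\epsilon\to0$, gives

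$$\log q+(1-\sqrt D)^2/q-1\le\log(DM^\alpha).$$

As $\alpha\to\infty$, we have $D\to0$ and $DM^\alpha\to1$. Hence $q\to1$, and $\rho:=|c|^2/q$ satisfies $\alpha\rho\to1$.

*Step 2: counting.* Let $\kappa=c^*/(|c|\sqrt q)$ and $\mathbb A_\alpha=\kappa\mathbb X_\alpha$. Let $L$ and $\mathrm{KL}$ refer to $(\mathbb A_\alpha,\rho)$. Expanding the product gives

$$M^N\prod_{i=1}^NL(g_i)=\sum_{\mathbf x\in\mathbb X_\alpha^N}(1-\rho)^{-N}\exp\Big(\|\mathbf g\|^2-\frac{\|\mathbf g-\sqrt\rho\,\kappa\mathbf x\|^2}{1-\rho}\Big).$$

Whp, every $\mathbf x\in\mathcal C_\epsilon$ has $\|\mathbf g-\sqrt\rho\,\kappa\mathbf x\|^2=N(1-\rho+O(\epsilon))$, so its exponent is $O(\epsilon N)$. By the law of large numbers, whp

$$|\mathcal C_\epsilon|\le M^N(1-\rho)^N\exp\big(-N\,\mathrm{KL}+O(\epsilon N)\big).\tag{24}$$

*Step 3: rotating around $\mathbf g$.* Given $\mathbf u$, write

$$\mathbf H=\frac{\mathbf u\mathbf g^\dagger}{\sqrt N\|\mathbf u\|}+\tilde{\mathbf H}.$$

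The matrix $\tilde{\mathbf H}$ is independent of $\mathbf g$ and right unitarily invariant. We may therefore replace $\mathbf H$ by $\mathbf{HU}$, where $\mathbf U$ is Haar distributed on the unitaries that fix $\mathbf g$. This changes neither $\mathbf W$ nor $\mathcal C_\epsilon$.

For $\mathbf x\in\mathcal C_\epsilon$, the vector $\mathbf{Ux}$ is uniform on a sphere in a complex affine hyperplane. The squared radius of this sphere is $\|\mathbf x\|^2(1-\rho+O(\epsilon))$. Take $\tau=\tau(D+2\epsilon)$, and apply (3), (4) and Lemma 1 with $\varrho=\|\mathbf x\|$. Whp over $(\mathbf H,\mathbf u)$, for all $\mathbf x\in\mathcal C_\epsilon$,

$$\Pr_{\mathbf U}\big\{\|\mathbf{HUx}-\mathbf u\|^2\le K(D+\epsilon)\big\}\le(1-\rho)^{-N}\exp\big(-KJ(D+2\epsilon)+O(\epsilon N)\big).$$

When this is multiplied by (24), the powers of $1-\rho$ cancel. In view of (23), letting $\epsilon\to0$ gives

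$$J(D)\le\alpha\log M-\alpha\,\mathrm{KL}=J(d_M)-\alpha\,\mathrm{KL}.$$

By (2),

$$\log(D/d_M)\ge\alpha\,\mathrm{KL}-O(M^{-\alpha}).\tag{25}$$

In particular, $\mathrm{KL}=O(\rho^{t+1})$.

*Step 4: from divergence to moments.* By Pinsker's inequality, $\sqrt\rho A_\alpha+\sqrt{1-\rho}\,Z$ converges in law to $Z$. Characteristic functions then show that $\sqrt\rho A_\alpha\to0$ in probability. Each point has mass $1/M$, so $\max_{a\in\mathbb A_\alpha}\sqrt\rho|a|\to0$. Dominated convergence in (12) gives $\mathbb E(L-1)^2\to0$.

Let $f$ be the projection of $L$ onto the Hermite polynomials of degrees $1$ to $t+1$. We have $L-1-\log L\ge(L-1)^2/(2\max\{L,1\})$. The Cauchy–Schwarz inequality therefore yields

$$(\mathbb Ef^2)^2=\big(\mathbb E[(L-1)f]\big)^2\le2\,\mathrm{KL}\cdot\mathbb E[\max\{L,1\}f^2]\le(2+o(1))\,\mathrm{KL}\cdot\mathbb Ef^2.$$

The last step uses the equivalence of the $L^2$ and $L^4$ norms on polynomials of bounded degree. Thus

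$$\sum_{k=1}^{t+1}\rho^k\,\mathcal E_k(\mathbb A_\alpha)\le(2+o(1))\,\mathrm{KL}.\tag{26}$$

It follows that $\mathcal E_k(\mathbb A_\alpha)\to0$ for $k\le t$. The case $k=2$ shows that $\mathbb A_\alpha$ is bounded. The quantities $\mathcal E_k$ are continuous and rotation invariant, and $|\kappa|\to1$. So $\mathbb X_\alpha$ is bounded and its limit points are $t$-designs. Finally, (25), (26) and $\alpha\rho\to1$ give (22). ∎

## Appendix E: Proof of Proposition 4

**(a)** For $M\ge6$, the table in Section IV gives a constellation with a smaller leading excess than $M$-PSK.

For $M=3$ or $4$, an $(M-1)$-design has vanishing power sums of orders $1,\dots,M-1$. By Newton's identities, its points are the roots of $z^M-c$ for some $c$, so it is $M$-PSK up to rotation. Thus $t_M=M-1$ and PSK is optimal.

Now let $\mathbb A$ be a 3-design of five points, and regard functions on it as vectors in $\mathbb R^5$. The vectors $1$, $\Re a$ and $\Im a$ are nonzero and orthogonal. The three Hermite polynomials of degree two are orthogonal to them, and hence linearly dependent on $\mathbb A$. So some nonzero real quadratic form $Q$ takes the value $\kappa=\mathbb EQ(Z)$ at all five points. There are three cases.

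- Suppose that $\kappa=0$. Then $Q$ is traceless, and the points lie on two perpendicular lines through the origin. Each line carries at least two nonzero points. Three nonzero reals cannot have both zero sum and zero sum of cubes. Hence $\mathbb A$ is a square together with the origin.
- Suppose that $\kappa\ne0$ and $Q$ has rank one. Then a linear form takes only the values $\pm1$ on the five points and sums to zero, which is impossible.
- Otherwise, $Q/\kappa=ww'$ for linear forms $w,w'$ that are either both real or complex conjugates. Since $w'=1/w$ on $\mathbb A$, the five values of $w$ have vanishing power sums of orders $\pm1$ and $\pm3$. By Newton's identities, they are the five fifth roots of a nonzero number. So $w$ is not real, and $\mathbb A$ is a real-linear image of a regular pentagon. Its covariance is isotropic, so it is itself a regular pentagon.

By (7), the two remaining configurations have $\mathcal E_4=13/48$ and $\mathcal E_4=1/4$, respectively. Hence $t_5=3$ and 5-PSK is optimal.

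**(b)** For $2k\le t$, a $t$-design has $\mathbb E|A|^{2k}=k!$ and $\mathbb E|A|^{2k-2}=(k-1)!$. Some point therefore has $|a|^2\ge k$, which forces $M\ge k^k/k!$. This proves that $t_M$ is finite and $O(\log M)$.

For the converse, take the product Gauss–Hermite rule with $t+1$ nodes per axis. Its nodes $z_j$ have modulus $O(\sqrt t)$, its weights $w_j$ are positive, and it is exact up to degree $2t+1$. Choose nonnegative multiples $w_j'$ of $1/M$ that sum to one and satisfy $|w_j'-w_j|\le1/M$.

Let $\Phi$ be the vector of all $\phi_{k,i}$ with $1\le k\le t$, and let $\Phi'$ be its Jacobian. By Cramér's inequality for Hermite polynomials, $\Phi$ and its first two derivatives are bounded by $\mathrm e^{Ct}$ within distance one of the nodes. For real vectors $\boldsymbol\lambda$ with $\|\boldsymbol\lambda\|\le\mathrm e^{-Ct}$, Taylor's theorem and exactness give

$$G(\boldsymbol\lambda):=\sum_jw_j'\,\Phi\big(z_j+\Phi'(z_j)^{\sf T}\boldsymbol\lambda\big)=\boldsymbol\Gamma\boldsymbol\lambda+O\big(\mathrm e^{Ct}(M^{-1}+\|\boldsymbol\lambda\|^2)\big).$$

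Here $\boldsymbol\Gamma=\mathbb E[\Phi'(Z)\Phi'(Z)^{\sf T}]$ is diagonal, with entries $2k\ge2$.

If $M\ge\mathrm e^{C't}$ for a large constant $C'$, the map $\boldsymbol\lambda\mapsto\boldsymbol\lambda-\boldsymbol\Gamma^{-1}G(\boldsymbol\lambda)$ sends the ball of radius $M^{-1/2}$ into itself. By Brouwer's theorem, $G$ has a zero. The displaced nodes, each repeated $Mw_j'$ times, form a $t$-design of $M$ points. ∎

## References

[1] M. A. Sedaghat, A. Bereyhi and R. R. Müller, "Least square error precoders for massive MIMO with signal constraints: Fundamental limits," arXiv:1612.07902.

[2] A. Bereyhi, M. A. Sedaghat, R. R. Müller and G. Fischer, "GLSE precoders for massive MIMO systems: Analysis and applications," arXiv:1808.01880.

[3] Z. Wu, J. Ma, Y.-F. Liu and A. L. Swindlehurst, "Asymptotic SEP analysis and optimization of linear-quantized precoding in massive MIMO systems," *IEEE Trans. Inf. Theory*, vol. 70, no. 4, 2024.

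[4] X. Ma, A. Kammoun, M.-S. Alouini and T. Y. Al-Naffouri, "Asymptotic analysis of one-bit quantized box-constrained precoding in large-scale multi-user systems," arXiv:2502.02953.

[5] Z. Wu, J. Ma, Y.-F. Liu and B. Clerckx, "An AMP-based asymptotic analysis for nonlinear one-bit precoding," arXiv:2601.13214.

[6] A. Harbuzova, O. Ordentlich and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790.

[7] O. Ordentlich and Y. Polyanskiy, "High-rate quantized matrix multiplication II," arXiv:2605.13768.

[8] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," in *Proc. Allerton Conf.*, 2010.

[9] B. Aubin, W. Perkins and L. Zdeborová, "Storage capacity in symmetric binary perceptrons," *J. Phys. A*, vol. 52, 2019.

[10] P. Turner, R. Meka and P. Rigollet, "Balancing Gaussian vectors in high dimension," in *Proc. COLT*, 2020.

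[11] J. Ding and N. Sun, "Capacity lower bound for the Ising perceptron," in *Proc. STOC*, 2019.

[12] E. Subag, "Free energy landscapes in spherical spin glasses," *Duke Math. J.*, vol. 173, 2024.

[13] W.-K. Chen, D. Panchenko and E. Subag, "Generalized TAP free energy," *Comm. Pure Appl. Math.*, vol. 76, 2023.

[14] A. M. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*. Now Publishers, 2004.

[15] E. Bannai and E. Bannai, "Tight Gaussian 4-designs," *J. Algebraic Combin.*, vol. 22, 2005.

[16] R. Peled, "Simple universal bounds for Chebyshev-type quadratures," *J. Approx. Theory*, vol. 162, 2010.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
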